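# The Approximability of Value-Based Policy Teaching without a Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

An interested party can influence an agent in a Markov Decision Process (MDP) by attaching nonnegative payments to states. Zhang and Parkes (2008) left open the complexity of maximizing the party's reward net of these payments when there is no budget. We show that the problem is NP-hard, and we determine how well it can be approximated when the party's rewards are nonnegative, assuming P ≠ NP. For deterministic MDPs with $n$ states and discount factor $\gamma\le 1-1/n$, the best ratio achievable in polynomial time is, up to a factor $1\pm\epsilon$, the discounted harmonic number $\sum_{k=1}^n(1-\gamma)/(1-\gamma^k)$. For larger $\gamma$ our bounds differ by a factor of two. For general MDPs the threshold is $1+\ln\Lambda$, where $\Lambda$ measures how widely policies differ in their visits to the states that the party values. A short sequence of offers approaches this last ratio, up to an additive tolerance, without knowledge of the agent's reward.

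## Introduction

A party that pays for behavior usually cares about what is left after paying. A retailer gives loyalty points at certain steps of a purchase, and a delivery platform gives bonuses to couriers who pass through certain districts. Neither has a fixed sum that it must spend. Each will pay more whenever the change in behavior is worth more than it costs.

Zhang and Parkes (2008) formalized the design of such incentives as *value-based policy teaching*. An agent plans in an MDP, and an interested party adds nonnegative rewards to states. They proved that the party's problem is NP-hard under a budget, which plays the role of the capacity in a knapsack problem. In their footnote 4 they left open the complexity of maximizing net payoff with no limit on incentives.

One might expect this version to be easy. If payments can depend on actions, the party picks the policy with the greatest joint value, compensates the agent exactly for each action, and keeps the whole surplus. But a payment attached to a state is collected however the agent gets there, and as often as it returns.

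In this paper we determine the computational price of that difference. We assume that the party's rewards are nonnegative, and write

$$[k]=1+\gamma+\dots+\gamma^{k-1},\qquad H_n=\sum_{k=1}^n\frac1{[k]}.$$

The number $H_n$ is about $(1-\gamma)n$ for a fixed discount factor $\gamma$, and about $\ln n$ when $\gamma\ge1-1/n$.

For deterministic MDPs with $n$ states, we show that it is NP-hard to distinguish two extremes (Theorem 1). In one, no incentive improves on paying nothing. In the other, some incentive captures the whole surplus and multiplies the party's payoff by at least $(1-\epsilon)H_n$. This holds for every rational discount factor. We also give a polynomial-time algorithm with ratio $(1+\epsilon)H_n$ when $\gamma\le1-1/n$, and $(2+\epsilon)H_n$ otherwise (Theorem 4).

For general MDPs, we give an indirect elicitation method whose ratio approaches $1+\ln\Lambda$, up to an additive tolerance (Theorem 2). Here $\Lambda$ is the *spread* of the instance, defined below. For every fixed $\Lambda>1$ it is NP-hard to do better, even when the agent's reward is known (Theorem 3).

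## Related Work

Teaching one prescribed policy is a linear program, and Zhang, Parkes, and Chen (2009) give an elicitation method for it with logarithmic convergence. Ben-Porat et al. (2024) study budgeted bonuses on state-action pairs, and give bicriteria approximations for stochastic trees and finite-horizon deterministic processes. The exact compensation of actions described above appears in their work. Wu et al. (2024) and Bollini et al. (2024) study contracts on the transitions of an MDP with hidden actions, and the latter show that Markovian contracts are intractable in that model. Our Theorem 1 needs no randomness to hide the agent's choices, and every cost that the agent bears can be reimbursed at the state where it occurs.

In one-shot contract design, Dütting, Roughgarden, and Talgam-Cohen (2019) show that linear contracts lose a factor logarithmic in the range of expected rewards. Both of our reductions adapt their equal-revenue examples. With private types, optimal contracts are APX-hard (Guruganesh, Schneider, and Wang 2021), and a loss sublinear in the number of types is NP-hard to achieve (Castiglioni, Marchesi, and Gatti 2022). Theorem 3 is a result of this kind. It adds the exact constant, and uses only state rewards.

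Withholding part of a reward resembles charging a toll. For shortest-path toll setting, Roch, Savard, and Marcotte (2005) give a logarithmic approximation, and Briest et al. (2010) prove hardness within $2-o(1)$. We take two ideas from the former: linking contradictory literals by arcs, and progressively discarding priced elements. Theorem 2 adapts the single-price analysis of Briest, Hoefer, and Krysta (2008) and Balcan, Blum, and Mansour (2008). Cristi and Schröder (2019) show that negative tolls can raise revenue by a logarithmic factor. Our first reduction makes a similar gain depend on satisfiability. Theorem 4 uses majorization-minimization (Hunter and Lange 2004) and the retirement option of Whittle (1980).

## Problem Definition

The agent faces a finite MDP $\{S,A,R,P,\gamma\}$ with $n=|S|$ states, reward $R:S\to\mathbb R$, discount factor $\gamma\in(0,1)$, and start state $s_0$. The interested party has reward $G:S\to\mathbb R_{\ge0}$, and $W=R+G$ is the joint reward. Inputs are rational and written in binary.

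Policies are stationary and deterministic. Let $x^\pi(s)$ be the expected discounted number of visits to $s$ under $\pi$, so that $R\cdot x^\pi$ is the agent's value at $s_0$. An instance is *deterministic* if every action has a single successor.

**Definition 1.** An *incentive* is a function $\Delta:S\to\mathbb R_{\ge0}$. A *response* to $\Delta$ is a policy $\pi$ that is optimal for $R+\Delta$. The party's *payoff* is then $(G-\Delta)\cdot x^\pi$.

**Definition 2.** *Value-based policy teaching without a budget.* Find an incentive and a response with the greatest payoff. We denote this payoff by $OPT$, and the greatest payoff with $\Delta=0$ by $\Pi_0$.

**Definition 3.** Let $v_0=\max_\pi R\cdot x^\pi$. The *surplus* is $U=\max_\pi W\cdot x^\pi-v_0$.

A function $V$ is the agent's optimal value function under some incentive if and only if

$$V(s)\ge R(s)+\gamma\max_aP_{s,a}V\qquad\forall s.\tag{1}$$

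The incentive is the slack in (1), and the responses are the policies that are greedy for $V$. The payoff equals $W\cdot x^\pi-V(s_0)$. Since $V(s_0)\ge v_0$, we have $OPT\le U$.

Definition 2 breaks ties in the party's favor. A standard argument shows that this is harmless (cf. Dütting, Roughgarden, and Talgam-Cohen 2021). Let $\pi$ respond to $\Delta$, and let $\pi'$ be any response to $(1-\eta)\Delta+\eta G$, where $0<\eta<1$. Adding the two optimality inequalities gives $(G-\Delta)\cdot x^{\pi'}\ge(G-\Delta)\cdot x^\pi$. The new incentive therefore earns at least $1-\eta$ times the old payoff, however ties are broken.

Finally, we have $1/[k]=(1-\gamma)+\gamma^k/[k]$ and $\ln([k+1]/[k])\le\gamma^k/[k]\le1/k$. Together with $[k]\le k$, these give

$$\max\{\ln n,\ (1-\gamma)n+\ln[n]\}\le H_n\le(1-\gamma)n+1+\ln n.\tag{2}$$

**Theorem 1.** *Fix $\epsilon\in(0,1)$ and rational discount factors $\gamma_n\in(0,1)$ computable in time polynomial in $n$, for example a constant. For deterministic instances with $n$ states, discount factor $\gamma_n$, and $\Pi_0>0$, it is NP-hard to distinguish*

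$$OPT=\Pi_0\qquad\text{from}\qquad OPT=U\ge(1-\epsilon)H_n\,\Pi_0.$$

The party will value a goal state $g$, to which the agent can return by loops of many lengths. Paying at $g$ induces shorter loops, but the agent keeps all of the gain. One further loop passes through a gadget where the party can pay separately. If a given formula is unsatisfiable, the agent cannot be led through the gadget without also being paid well at $g$.

*Proof.* We reduce from 3-SAT. Take a formula with $p$ variables and $m$ clauses, and let $T=2p+2m+1$. By repeating clauses we may assume that $T$ is large.

*Parameters.* Let $n=(T+3)^{\lceil4/\epsilon\rceil}$, $\gamma=\gamma_n$, and $N=n-(3p+4m+1)$. Define $F(k)=[k]/\gamma^k=\gamma^{-1}+\dots+\gamma^{-k}$. Then

$$F(k)/F(k+1)=1-1/[k+1].\tag{3}$$

Hence $1/[k+1]\le\ln(F(k+1)/F(k))$, and so $H_k\le1+\ln F(k)$ for $k\ge1$. Let $d$ be the least positive integer with $F(d)\ge2TH_n$, and set

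$$L=T+2+d,\qquad\beta=F(d)/[T]\ge2H_n,\qquad D=H_N-H_L.$$

The terms $1/[k]$ decrease, so $H_N\ge(N/n)H_n$ and

$$H_L\le H_{T+3}+H_{d-1}\le(1-\gamma)(T+3)+2\ln(T+3)+\ln(2H_n)+2.$$

By (2), the right side is at most $(\epsilon/2+o(1))H_n$ as $T\to\infty$, uniformly in $\gamma$. Thus $(1-\epsilon)H_n\le D\le H_n$ for large $T$. In particular $L<N$.

*The loops.* Create states $u_1,\dots,u_N$, with $s_0=u_1$ and $g=u_2$. For $\ell\ge2$, the only successor of $u_\ell$ is $u_{\ell-1}$. From $s_0$ the agent may move to any $u_\ell$ with $L\le\ell\le N$, or to the gadget state $a_1$. Set

$$G(g)=\gamma^2F(N),\qquad R(g)=\gamma^2(F(L)-F(N)),$$
$$R(u_{\ell+1})=H_L-H_\ell\qquad(L\le\ell<N).$$

All other rewards on these states are zero.

*The gadget.* It has $3p+4m+1$ states, with the following moves.

- For $i\le p$, the state $a_i$ leads to two *literal states* $z_i$ and $\neg z_i$, and back to $s_0$.
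- Both literal states of variable $i$ lead to $a_{i+1}$, where $a_{p+1}$ means $h_1$.
- For $j\le m$, the state $h_j$ leads to three states $c_{j,z}$, one for each literal $z$ of clause $j$.
- The state $c_{j,z}$ leads to $h_{j+1}$, and back to the literal state $\neg z$.
- The state $h_{m+1}$ leads to $g$, and back to each of $h_2,\dots,h_{m+1}$.

Let $b=\gamma/(1-\gamma)$, $E=\gamma bD-R(g)>0$, and $C=\beta+E+D/(1-\gamma)$. Every gadget state has $R=-C$ and $G=C-\beta$, and hence $W=-\beta$. The construction takes polynomial time, and $R\le0\le G$ everywhere.

*Values of policies.* There are three kinds of policy.

First, let $\pi_\ell$ move from $s_0$ to $u_\ell$. Then $W\cdot x^{\pi_\ell}=bw_\ell$, where $w_\ell=\sum_{i=0}^{\ell-1}\gamma^iW(u_{\ell-i})/[\ell]$. We have $w_L=1$ and $[\ell+1]w_{\ell+1}=R(u_{\ell+1})+\gamma[\ell]w_\ell$. By induction,

$$w_\ell=1+H_L-H_\ell,\qquad R(u_{\ell+1})=w_\ell-1.\tag{4}$$

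Also $G\cdot x^{\pi_\ell}=bF(N)/F(\ell)$.

Second, suppose that a policy enters the gadget and reaches $g$. We call it *forward*. It cannot repeat a state before reaching $g$. A first backward move would cause a repetition within two steps, so it makes no backward move. It therefore cycles through $s_0$, exactly $T$ gadget states, and $g$. Since $\gamma^{T+2}F(L)=[T+2]+F(d)$, its joint value is

$$b\,\frac{-\beta[T]+\gamma^{T+2}F(L)}{[T+2]}=b.$$

Third, suppose that a policy enters the gadget and never reaches $g$. Each return to $s_0$ immediately follows a gadget state. Gadget states thus carry at least half of the total discount weight $b$ of the times $t\ge1$. The joint value is at most $-b\beta/2\le-bD$.

Now consider the agent without incentives. By (3) and (4), passing from $\pi_\ell$ to $\pi_{\ell+1}$ raises its value by $b(F(N)/F(\ell)-1)/[\ell+1]>0$. Its value under $\pi_N$ is $-bD$, whereas entering the gadget gives at most $-\gamma C<-bD$. Hence

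$$v_0=-bD,\qquad\Pi_0=b,\qquad U=b(1+D).$$

Its optimal value function $V^*$ satisfies $V^*(g)=-E$ and $\max_{\ell\ge L}V^*(u_\ell)=-D/(1-\gamma)$.

*Satisfiable formulas.* Fix a satisfying assignment. Let $V=V^*$ on $u_1,\dots,u_N$. On the gadget, let $V$ equal

- $-D/(1-\gamma)$ on $a_1,\dots,a_p$;
- $0$ on the true literal states and on all $c_{j,z}$;
- $-E$ on the false literal states and on all $h_j$.

Condition (1) holds with equality outside the gadget. It holds inside because $V\ge-C$ there and $V\le0$ everywhere. The forward route that chooses a true literal for every variable and every clause is greedy for $V$. Its payoff is $b-V(s_0)=b(1+D)=U$.

*Unsatisfiable formulas.* Let $V$ satisfy (1) and let $\pi$ be greedy for $V$. We show that the payoff is at most $b$.

If $\pi=\pi_N$, the payoff is at most $G\cdot x^\pi=b$. If $\pi=\pi_\ell$ with $\ell<N$, then

$$V(u_\ell)\ge V(u_{\ell+1})\ge w_\ell-1+\gamma V(u_\ell).$$

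So $V(s_0)\ge\gamma V(u_\ell)\ge b(w_\ell-1)$, and the payoff is at most $b$. If $\pi$ is of the third kind, the payoff is at most $-bD-v_0=0$.

If $\pi$ is forward, the literal states that it visits form an assignment, which falsifies some clause $j$. Let $c_{j,z}$ be the state that $\pi$ chooses for this clause. Then $\pi$ visits the literal state $\neg z$. Greediness at $h_{m+1}$, at $c_{j,z}$, and at the state $a_i$ preceding $\neg z$ gives

$$V(g)\ge V(h_{j+1})\ge V(\neg z)\ge V(s_0).$$

Applying (1) along $s_0,u_L,\dots,u_3$, where $R=0$, gives $V(s_0)\ge\gamma^{L-1}V(g)\ge\gamma^{L-1}V(s_0)$. Hence $V(s_0)\ge0$, and the payoff is at most $b$. □

The theorem also explains the assumption $G\ge0$. Subtracting $(1-\gamma)b$ from $G$ at every state lowers every payoff by $b$. With rewards of either sign it is therefore NP-hard to decide whether $OPT>0$, which rules out every multiplicative guarantee unless P = NP.

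## Active Indirect Elicitation

We turn to general MDPs. As in the model of Zhang and Parkes, the party does not know $R$, but observes the response to each offer and can compute its own payoff.

We use incentives with a *deductible* $\lambda$. At each state the party keeps up to $\lambda$ of its reward and pays the remainder, $(G-\lambda)^+$, to the agent. Let $G_{max}=\max_sG(s)$.

**Definition 4.** Let $\mathcal K$ be the set of positive numbers of the form $\sum_{s:G(s)>\lambda}x^\pi(s)$, over all policies $\pi$ and all $\lambda\ge0$. The *spread* is $\Lambda=\max\mathcal K/\min\mathcal K$.

If $\mathcal K$ is empty then $U=0$ and there is nothing to do. If the party values a single state, $\Lambda$ is the ratio between the largest and smallest positive discounted numbers of visits to it.

**Algorithm 1** Deductible search

**Require:** $\epsilon\in(0,1)$ and a tolerance $0<\kappa<G_{max}/(1-\gamma)$

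1. Let $\lambda_j=G_{max}(1+\epsilon)^{-j}$, and let $J$ be the least index with $\lambda_J\le(1-\gamma)\kappa$.
2. For $j=1,\dots,J$, offer $(G-\lambda_j)^+$ and observe the response $\pi_j$.
3. Return the offer with the greatest payoff.

For a compact set $K\subset(0,\infty)$, let $\lceil y\rceil_K$ be the least element of $K$ that is at least $y$. Define

$$\mu(K)=\int_0^{\max K}\frac{dy}{\lceil y\rceil_K}.$$

Directly from the definition, $\mu(K\cup K')\le\mu(K)+\mu(K')$, and

$$\mu([a,a'])=1+\ln(a'/a),\qquad\mu(\{\gamma^i,\gamma^{i+1},\dots,\gamma^j\})=1+(1-\gamma)(j-i).\tag{5}$$

**Lemma 1.** *If $k:(0,\infty)\to K\cup\{0\}$ is measurable and $\lambda k(\lambda)\le Y$ for all $\lambda$, then $\int_0^\infty k(\lambda)\,d\lambda\le Y\mu(K)$.*

*Proof.* If $k(\lambda)\ge y>0$, then $k(\lambda)\ge\lceil y\rceil_K$, and so $\lambda\le Y/\lceil y\rceil_K$. This bounds the measure of $\{\lambda:k(\lambda)\ge y\}$. Integrate over $y$. □

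**Theorem 2.** *Algorithm 1 uses $\lceil\log_{1+\epsilon}(G_{max}/((1-\gamma)\kappa))\rceil$ rounds. However the agent breaks ties, the greatest observed payoff $Y$ satisfies $U\le\kappa+(1+\epsilon)\mu(K)Y$ for every compact $K\subset(0,\infty)$ containing $\mathcal K$. In particular,*

$$Y\ge\frac{OPT-\kappa}{(1+\epsilon)(1+\ln\Lambda)}.$$

*Proof.* Let $f(\lambda)=\max_\pi(R+(G-\lambda)^+)\cdot x^\pi$. Then $f(0)-f(\lambda_0)=U$ and $f(0)-f(\lambda_J)\le\kappa$.

Put $k_j=\sum_{s:G(s)>\lambda_j}x^{\pi_j}(s)$. The payoff in round $j$ is at least $\lambda_jk_j$. Since $\pi_j$ remains available under the deductible $\lambda_{j-1}$,

$$f(\lambda_j)-f(\lambda_{j-1})\le(\lambda_{j-1}-\lambda_j)k_j.$$

Let $k(\lambda)=k_j$ on $[\lambda_j,\lambda_{j-1})$, and let $k$ vanish elsewhere. Summing gives $U\le\kappa+\int k$. We also have $\lambda k(\lambda)\le(1+\epsilon)Y$, so Lemma 1 applies. For the last claim take $K=[\min\mathcal K,\max\mathcal K]$. □

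When $R$ is known, the party can compute $U$, set $\kappa=\epsilon U$, and simulate the agent. This removes the additive term and takes polynomial time. The next theorem shows that knowing $R$ gives no further improvement in terms of $\Lambda$.

**Theorem 3.** *Fix rationals $\gamma\in(0,1)$ and $\Lambda>1$, and a ratio $1\le\rho<1+\ln\Lambda$. It is NP-hard to approximate $OPT$ within $\rho$ on instances of spread $\Lambda$. This holds even if every trajectory is absorbed after two steps, and $R$ and $G$ are each the indicator of one state.*

*Proof.* We use two published facts.

- For every $\xi>0$, it is NP-hard to distinguish $\nu$-vertex graphs with an independent set of size at least $\nu^{1-\xi}$ from those with none larger than $\nu^\xi$ (Håstad 1999; Zuckerman 2007).
- A graph with no $k$-clique and no independent set larger than $a$ has at most $(a+1)^{k-1}$ vertices (Erdős and Szekeres 1935).

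Let $q_0<\dots<q_r$ be equally spaced with step $\delta$, where $q_0=1/(2\Lambda)$ and $q_r=1/2$. Put $\alpha_i=1-q_0/q_i$ and $c_i=\delta(\alpha_1+\dots+\alpha_i)$. Then

$$q_r-c_r=q_0\Big(1+\sum_{i=1}^r\delta/q_i\Big),$$

which tends to $q_0(1+\ln\Lambda)$ as $r$ grows. Fix $r$, and then an integer $k\ge2$, such that

$$q_r-c_r>\rho\Big(q_0+\frac1{(k-1)\delta}\Big).\tag{6}$$

Take a graph from the first fact with $\xi=1/(2k)$, and let $m=\lceil\sqrt\nu\rceil$. The start state moves uniformly to one of $m$ *decision states*. The absorbing states are *home*, *park*, *road*, and a state $z_{jv}$ for each $j\le m$ and each vertex $v$. Let $G$ be the indicator of home and $R$ the indicator of the park.

Say that $z_{jv}$ and $z_{j'v'}$ *conflict* if $j\ne j'$ and the vertices $v,v'$ are equal or adjacent. Let $\eta=(q_r-q_0)/k$. Decision state $j$ has the following actions, each of which sends its remaining probability to the road.

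- *Effort $i$*, for $0\le i\le r$, reaches home with probability $q_i$ and the park with probability $c_r-c_i$.
- *Signal $v$*, for each vertex $v$, reaches home with probability $q_r$ and $z_{jv}$ with probability $\eta$.
- *Guard $Q$*, for each set $Q$ of $k$ pairwise conflicting states, reaches home with probability $q_0$ and each member of $Q$ with probability $\eta$.

The road probability of effort $i$ decreases in $i$ and equals $1/2$ at $i=r$. It is $1/2-\eta$ for signals and $1/2$ for guards. The instance has polynomial size and spread $\Lambda$. Payments before absorption affect no choice, so we may set them to zero. We divide all values by $\gamma^2/(1-\gamma)$.

Suppose that $v_1,\dots,v_m$ are distinct and independent. Pay $c_r/\eta$ at each $z_{jv_j}$ and nothing elsewhere. A guard contains at most one paid state, so no action is worth more than $c_r$ to the agent. Signal $v_j$ is worth exactly $c_r$ at decision state $j$. Hence $OPT\ge q_r-c_r$.

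Suppose instead that no independent set is larger than $\nu^\xi$. Fix an incentive and a response, and write $\alpha=\Delta(\text{home})$ and $y_{jv}=\eta\Delta(z_{jv})$. We bound the payoff conditional on each decision state $j$.

- Effort 0 and the guards yield at most $q_0$.
- If effort $i\ge1$ is chosen, comparison with effort $i-1$ gives $\alpha\ge\alpha_i$. This is because payments at the park and the road can only favor the lower effort. The payoff is at most $q_i(1-\alpha_i)=q_0$.
- If signal $v$ is chosen and $y_{jv}\le\alpha/(k-1)$, comparison with effort $r-1$ gives $\delta\alpha+\alpha/(k-1)\ge\delta\alpha_r$. Since $\alpha_r<1$, it follows that $\alpha\ge\alpha_r-1/((k-1)\delta)$. The payoff is at most $q_0+1/((k-1)\delta)$.

Each remaining decision state chooses a signal with $y_{jv}>\alpha/(k-1)$, and yields at most 1. No $k$ of the corresponding states $z_{jv}$ conflict pairwise. Otherwise, at any one of their decision states, switching to the guard on these $k$ states would gain more than $\alpha$ and lose at most $\alpha$.

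Pairwise nonconflicting states among them give distinct, independent vertices. By the second fact, at most $(\nu^\xi+1)^{k-1}=o(m)$ decision states remain. Therefore $OPT\le q_0+1/((k-1)\delta)+o(1)$, and (6) completes the proof. □

## Deterministic Environments

We now return to Theorem 1 and match its lower bound.

**Theorem 4.** *For every $\epsilon>0$ there are an $n_0$ and a polynomial-time algorithm with the following guarantee. On every deterministic instance with known rewards and $n\ge n_0$ states, it finds an incentive and a response with payoff at least*

$$\frac U{(1+\epsilon)H_n}\ \text{ if }\gamma\le1-\frac1n,\qquad\qquad\frac U{(2+\epsilon)H_n}\ \text{ otherwise.}$$

Smaller instances can be solved exactly with one linear program for each choice of successors. The same ratios with respect to $OPT$ therefore hold for all $n$.

In a deterministic instance, a policy follows a simple path into a cycle of some length $\ell\le n$. A state first visited at time $t\le n-1$ has

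$$x^\pi(s)=\gamma^t\ \text{ off the cycle},\qquad x^\pi(s)=\gamma^t/(1-\gamma^\ell)\ \text{ on the cycle}.\tag{7}$$

Theorem 2 will suffice when $\gamma$ is near 0 or 1. In between, bounding the spread gives a ratio of about $n\ln(1/\gamma)$, whereas we need $n(1-\gamma)$. The improvement comes from the fact that a visit can be delayed only by a whole number of steps. We exploit this by giving each state its own deductible. States on a short cycle have visit counts that are not close to powers of $\gamma$, and a second phase deals with them.

Until the proof of Theorem 4, fix a rational $\eta\in(0,1/10)$ and assume that $\eta\le\gamma\le1-\eta$, that $U>0$, and that $n$ is large. Asymptotic notation may depend on $\eta$ but on nothing else. Our target payoff is

$$Z=\frac U{(1+\eta)(1-\gamma)n}.$$

Let $\zeta=1-1/\lceil\sqrt n\rceil>\gamma$ and $c=(1-\zeta)/(1-\gamma)$. For $t\in\mathbb Z$ put $y_t=(1+\eta)\gamma^t$. Define $\psi$ by $\psi(0)=0$, $\psi(y_t)=\zeta^t$, and linear interpolation.

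On $(y_{t+1},y_t]$ the left derivative of $\psi$ is $\psi'(y)=c\zeta^t/y_t$, so $\psi$ is increasing and concave. On the same interval $\zeta^ty/y_t\le\psi(y)\le\zeta^t$, and therefore

$$\frac y{y_t}\le\frac{y\,\psi'(y)}{c\,\psi(y)}\le1.\tag{8}$$

The first phase maintains the visit vector $x$ of a policy and a set $O$ of *open* states, all visited by that policy. Only open states receive payments. We write $x_O$ for $x$ with the coordinates outside $O$ set to zero.

**Algorithm 2** Repricing

1. Let $x$ be the visit vector of a policy optimal for $W$, and let $O=\{s:x(s)>0\}$.
2. Let $\Phi=\sum_{s\in O}\psi(x(s))$. For $s\in O$, set the deductible $\tau(s)=Z\psi'(x(s))/(c\Phi)$.
3. Offer $\Delta=(G-\tau)^+$ on $O$ and zero elsewhere. Let $x'$ be the visit vector of a response.
4. Let $O'=\{s\in O:\tau(s)<G(s),\ x'(s)>0\}$ and $d=\tau\cdot x_O-\tau\cdot x'_{O'}$.
5. If $d<\eta Z$, return $\Delta$ and $(x,O)$. Otherwise replace $(x,O)$ by $(x',O')$ and go to step 2.

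For a pair $(x,O)$ with $O\neq\emptyset$, let $w=R\cdot x+G\cdot x_O$. Let $t_0$ be the first time at which its policy visits $O$.

**Lemma 2.** *In Algorithm 2 the set $O$ never becomes empty, and the algorithm stops after $O(n)$ offers. The returned pair satisfies*

$$v_0+U-w\le Z\big((1-\gamma)t_0+o(n)\big).\tag{9}$$

*If the returned set has $|O|>\sqrt n$, the last offer earns at least $(1-3\eta)Z$.*

*Proof.* Consider one iteration, and let $w'$ and $\Phi'$ belong to $(x',O')$. Since $x'$ is a response,

$$w'-\tau\cdot x'_{O'}=(R+\Delta)\cdot x'\ge(R+\Delta)\cdot x\ge w-\tau\cdot x_O.$$

So $w-w'\le d$. Concavity of $\psi$, applied at each state of $O$, gives $\Phi'\le\Phi(1-cd/Z)\le\Phi e^{-cd/Z}$.

Initially $w=v_0+U$ and $\Phi\le n\psi(1/\eta)\le n/\eta$. Whenever $O$ is nonempty, $\Phi\ge\psi(\gamma^{t_0})\ge\zeta^{t_0+1}$. The values of $d$ in the replacements made so far therefore sum to at most

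$$\frac Zc\Big((t_0+1)\ln\frac1\zeta+\ln\frac n\eta\Big)=Z\big((1-\gamma)t_0+O(\sqrt n\ln n)\big).$$

This proves (9) at every stage. Each replacement has $d\ge\eta Z$, so there are $O(n)$ of them.

By (8), $d\le\tau\cdot x_O\le Z$. If $O'$ were empty, we would have $w'\le v_0$ and hence $w\le v_0+Z$. Then (9) would give $U\le Z((1-\gamma)n+o(n))$, contrary to the choice of $Z$.

Now suppose that $|O|>\sqrt n$ at the end. If $x(s)\in[\gamma^t,(1+\eta)\gamma^t]$ for some $t$, then $x(s)\in(y_{t+1},y_t]$, and the ratio in (8) is at least $1/(1+\eta)$. By (7), this covers every open state unless the cycle has length $O(1)$.

In that case it covers all but the $O(1)$ states on the cycle. For $s$ on the cycle and $s'$ before it, we have $x(s)\le x(s')/\eta$, and so $\psi(x(s))\le\psi(x(s'))/\eta$. At least $\sqrt n-O(1)$ open states precede the cycle. The cycle thus contributes an $o(1)$ fraction of $\Phi$.

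In either case $\tau\cdot x_O\ge(1-o(1))Z/(1+\eta)\ge(1-2\eta)Z$. Since $\Delta\le G$, the payoff is at least $\tau\cdot x'_{O'}=\tau\cdot x_O-d\ge(1-3\eta)Z$. □

When few open states remain, we apply a deductible to the agent's whole continuation value.

**Lemma 3.** *Given the returned pair $(x,O)$ with $|O|\le\sqrt n$, one can compute in polynomial time an incentive and a response whose payoff $Y\ge0$ satisfies*

$$w-v_0\le Y\Big(\frac{(1-\gamma)(n-t_0)}{1-\eta}+O(\sqrt n)\Big).\tag{10}$$

*Proof.* Let $\bar V$ be the optimal value function for the reward that equals $R+G$ on $O$ and $R$ elsewhere. Consider an auxiliary problem in which the agent earns $R$, but may retire at any $s\in O$ for a lump sum $\bar V(s)-\lambda$, where $\lambda\ge0$.

Let $V_\lambda$ be the optimal value function of this problem, and let $M_\lambda(s)$ be the maximum of $V_\lambda$ over the successors of $s$. Then $V_0=\bar V$. Each $V_\lambda$ satisfies (1), and so defines an incentive $\Delta_\lambda$. Call $s\in O$ *retiring* if $V_\lambda(s)=\bar V(s)-\lambda$. The incentive vanishes at all other states.

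*Computation.* An optimal stationary rule retires within $n-1$ steps or never. So $V_\lambda(s)$ and $M_\lambda(s)$ are maxima of at most $n+1$ affine functions of $\lambda$, with slopes in $\{0,-1,-\gamma,\dots,-\gamma^{n-1}\}$. Dynamic programming over the retirement time computes these functions.

Together they have polynomially many breakpoints, among which we count 0. Between consecutive breakpoints, the retiring states and the greedy actions are constant. A fixed greedy policy has an affine payoff on such an interval, and remains greedy at its ends.

At each breakpoint we compute the best response for the party, by optimizing $G-\Delta_\lambda$ over the greedy actions. Let $Y$ be the greatest of these payoffs and $\Pi_0$. Then $Y$ bounds the payoff on every bounded interval between breakpoints.

*The payoff.* For $s\in O$, define $B_s(\lambda)=\gamma(M_0(s)-M_\lambda(s))$. This function is concave, vanishes at 0, and has slopes in $[0,\gamma]$. At a retiring state,

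$$G(s)-\Delta_\lambda(s)=\lambda-B_s(\lambda)\ge(1-\gamma)\lambda.$$

Away from breakpoints, put $I_s(\lambda)=B_s(\lambda)-\lambda B_s'(\lambda)\ge0$ and $k(\lambda)=-\frac{d}{d\lambda}V_\lambda(s_0)$. The function $k$ is nonincreasing. Beyond the last breakpoint, $k=0$ and $V_\lambda(s_0)=v_0$.

Take $\lambda$ between breakpoints with $k(\lambda)>0$. Let a greedy policy visit retiring states $s_1,s_2,\dots$ at times $t_1<t_2<\cdots$. The slope of $V_\lambda$ is $-1$ at a retiring state. At any other state it is $\gamma$ times the slope at the chosen successor. Hence $k(\lambda)=\gamma^{t_1}$ and $B'_{s_i}(\lambda)=\gamma^{t_{i+1}-t_i}$, where $t_{i+1}=\infty$ if there is no further visit. Therefore

$$Y\ge\sum_i\gamma^{t_i}\big(\lambda-B_{s_i}(\lambda)\big)=\lambda k(\lambda)-\sum_i\gamma^{t_i}I_{s_i}(\lambda).\tag{11}$$

The first term of the first sum alone gives $Y\ge\eta\lambda k(\lambda)$.

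Call $\lambda$ *good* if $I_s(\lambda)\le\eta^2\lambda$ for all $s\in O$, and *bad* otherwise. Since $\sum_i\gamma^{t_i}\le k(\lambda)/\eta$, inequality (11) gives $Y\ge(1-\eta)\lambda k(\lambda)$ for good $\lambda$.

The derivative of $B_s(\lambda)/\lambda$ is $-I_s(\lambda)/\lambda^2$, so $\int_0^\infty I_s(\lambda)\lambda^{-2}\,d\lambda\le1$. It follows that $\int_{\text{bad}}d\lambda/\lambda\le|O|/\eta^2$.

*The surplus.* The agent can follow the policy of $x$ until time $t_0$ and then retire. Thus $V_\lambda(s_0)\ge w-\gamma^{t_0}\lambda$ for all $\lambda$. Applying this at $\lambda^*=\inf\{\lambda:k(\lambda)\le\gamma^{t_0}\}$ gives

$$w-v_0\le\gamma^{t_0}\lambda^*+\int_{\lambda^*}^\infty k(\lambda)\,d\lambda=\int_0^\infty\min\{k(\lambda),\gamma^{t_0}\}\,d\lambda.$$

The bad values of $\lambda$ contribute at most $Y|O|/\eta^3$. The nonzero values of the integrand lie in $\{\gamma^{t_0},\dots,\gamma^{n-1}\}$. By Lemma 1 and (5), the good values contribute at most $Y(1+(1-\gamma)(n-t_0))/(1-\eta)$. This proves (10). □

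*Proof of Theorem 4.* If $U=0$, offer nothing. Otherwise choose $\eta$ small in terms of $\epsilon$, and $n_0$ large in terms of $\eta$.

Suppose first that $\eta\le\gamma\le1-\eta$. Run Algorithm 2. Each offer depends only on the input and the current pair $(x,O)$, so all numbers have polynomial length. If $|O|>\sqrt n$ at the end, Lemma 2 gives payoff at least $(1-3\eta)Z$.

If not, apply Lemma 3. Were $Y<(1-\eta)Z$, adding (9) and (10) would give $U\le Z((1-\gamma)n+o(n))$, contrary to the choice of $Z$. In both cases, $U$ divided by the payoff is at most $\frac{1+\eta}{1-3\eta}(1-\gamma)n$. By (2) this is at most $(1+\epsilon)H_n$.

For the other discount factors, simulate Algorithm 1 with accuracy $\eta$ and $\kappa=\eta U$. By Theorem 2, $U$ divided by the payoff is at most $\frac{1+\eta}{1-\eta}\mu(K)$. We choose $K$ using (7), and bound $\mu(K)$ using (2) and (5).

- If $\gamma<\eta$, take $K=\bigcup_{t=0}^{n-1}[\gamma^t,\gamma^t/(1-\gamma)]$. Then $\mu(K)\le(1+2\eta)n\le\frac{1+2\eta}{1-\eta}H_n$.
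- If $1-\eta<\gamma\le1-1/n$, take $K=[\gamma^n,1/(1-\gamma)]$. Here $\ln(1/\gamma)\le(1-\gamma)/(1-\eta)$ and $[n]\ge(1-1/e)/(1-\gamma)$. So $\mu(K)\le H_n/(1-\eta)+2$.
- If $\gamma>1-1/n$, then $\gamma^{n-1}\ge1/e$. A sum in Definition 4 lies in $[1/e,n]$ if it includes no state on the cycle. Otherwise it lies in $[1/(en(1-\gamma)),1/(1-\gamma)]$. The union of these two intervals has $\mu(K)\le2\ln n+4\le2H_n+4$.

Since $H_n\ge\ln n$, the additive constants are absorbed for $n\ge n_0$. □

## Discussion: Environment Design

Our results show that the choice of design lever matters even when incentives are unlimited. Payments on actions capture the surplus after solving two MDPs. Payments on states may capture the same surplus, and yet it is NP-hard to tell whether they help at all. Several questions remain.

- **Very patient agents.** For deterministic instances with $\gamma>1-1/n$, we place the threshold between about $\ln n$ and $2\ln n$. We have not determined the constant.
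- **Restricted environments.** The instances of Theorem 1 have cycles and many actions at the start state. For constant $\gamma$ their rewards are exponentially large, though of polynomial length. Grids, acyclic deterministic environments, or bounded rewards may allow better guarantees.
- **Unknown rewards.** Theorem 4 uses $R$ to compute $U$ and to run the second phase. Can the ratio $(1+\epsilon)H_n$ be reached for constant $\gamma$, in polynomial time, from observed responses alone?

## Conclusions

Value-based policy teaching remains NP-hard when the budget is removed, which answers the question of Zhang and Parkes. For an interested party with nonnegative rewards, the approximation threshold is the discounted harmonic number in deterministic MDPs with $\gamma\le1-1/n$, and $1+\ln\Lambda$ in general MDPs of spread $\Lambda$. In terms of spread, a search over one deductible gives essentially the best worst-case guarantee available to any efficient method, unless P = NP.
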